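\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\init}{{\rm init}}
\newcommand{\fin}{{\rm fin}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Imag}{Im}

\title{Minimizing Control Attention with Idle States:\\
Sharp Asymptotics in the Zero-Noise Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brockett's attention measures how strongly a feedback law depends on state and
time. For linear steering of a noiseless Gaussian ensemble of fixed dimension,
the least attention grows quadratically in $D$, the $\ell^1$ distance between
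the ordered logarithmic spectra of the endpoint covariances. We determine how
much can be saved by \emph{idle states}. These are auxiliary coordinates that
start and end with the same covariance, chosen by the designer, and are
uncorrelated with the plant at both times. Their gains are charged in full.
With idle states the cost becomes linear. After normalization it equals
$(4G/\pi)D+O(\log^6D)$, where $G$ is Catalan's constant, for every weighting of
spatial against temporal attention. We also find the leading term when the
number of idle states is proportional to $D$. The lower bound comes from winding
numbers of unitary matrices, and it is matched by constant gains built from
elliptic functions. For purely spatial attention, the leading terms persist
under noise that is bounded relative to the endpoints.
\end{abstract}

\section{INTRODUCTION}
\IEEEPARstart{F}{eedback} controllers have carried states of their own since the
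earliest integral regulators, and for each measure of performance one may ask
whether such states help. We ask this for \emph{attention}, which Brockett
\cite{Brockett} proposed as a measure of implementation cost: a control law is
charged for its derivatives with respect to state and time.

Sabbagh, Eldesoukey, Abdelgalil and Georgiou \cite{SEAG} adapted this idea to
steering the covariance $\Sigma_t$ of
$\mathrm dX_t=A_tX_t\dd t+B\dd W_t$ between prescribed endpoints. Their
functional is
\begin{equation}\label{eq:J}
J_\alpha(A,\Sigma)=\alpha\int_0^T\tr(A_tA_t^\top)\dd t
+(1-\alpha)\int_0^T\tr(\dot A_t\Sigma_t\dot A_t^\top)\dd t ,
\end{equation}
whose two terms are the \emph{spatial} and the \emph{temporal} attention. They
proved that smooth minimizers exist for $0<\alpha\le1$. They also showed that,
when constant gains are feasible, the limit $\alpha\downarrow0$ selects one of
least norm. Later work treats shear and isospectral gains
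\cite{Shear,Isospectral}, and quadratic costs on the system matrix were studied
earlier by Ning \cite{Ning}. In these works the state space is given.

Enlarging the state space lowers the minimum, even when the new coordinates must
be left as they were found. Multiplying a scalar variance by $e^D$, with $B=0$
and $T=1$, costs $J_1=D^2/4$. Now adjoin $N-1$ coordinates with variances
$e^{h},e^{2h},\dots,e^{(N-1)h}$, where $h=D/N$. Multiply all $N$ variances by
$e^h$ while permuting the coordinates cyclically. The original coordinate ends
with variance $e^D$, and every other one is restored. The cost is at most
$D^2/(4N)+\pi^2N$, which is $O(D)$ for $N\approx D$. No such saving exists for
the control energy or the Fisher--Rao action, because the squared Wasserstein
and Fisher--Rao distances add over direct sums.

The question is how far this can be pushed, with any number of auxiliary states
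and any protocol. The answer is expressed by
\begin{equation}\label{eq:Phi}
\Phi(h):=\frac{h^2}{4}+\sum_{k\ge1}\frac{1-\sech(kh)}{k^2},\qquad
\gamma:=\frac{4G}{\pi}=1.1662\ldots,
\end{equation}
where $G=\sum_{j\ge0}(-1)^j(2j+1)^{-2}$. Let the plant have dimension $n$, let
there be $m$ idle states, and normalize $J_\alpha$ by the factor $T/\alpha$.
Our results are the following.
\begin{itemize}
\item[-] \emph{Lower bound.} Without noise, every protocol costs at least
$(n+m)\Phi(D/(n+m))-\pi^2n/4$, and hence at least $\gamma D-\pi^2n/4$.
\item[-] \emph{Spatial attention.} Without noise and with $m$ unrestricted, the
infimum for $\alpha=1$ is $\gamma D+O(n\log\log(3+D/n))$, with an absolute
implied constant.
\item[-] \emph{Temporal attention.} Without noise and for fixed $n$, constant
gains match the lower bound to leading order as $D\to\infty$, both for $m$
proportional to $D$ and for $m$ unrestricted. The leading term is therefore the
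same for every $\alpha$.
\item[-] \emph{Noise.} For $\alpha=1$, noise changes the square root of the cost
by at most $T\|BB^\top\|_F/(2\nu)$, where $\nu$ is the least eigenvalue of the
endpoints.
\end{itemize}

Several ingredients have precedents. An auxiliary system that is returned
unchanged is called a catalyst in quantum information \cite{JP}, and Gaussian
versions appear in \cite{Yadin,Kera}. Cycling through stored intermediate states
is a standard device there \cite{Duan}, and Nielsen \cite{Nielsen} discussed
whether ancillas shorten geodesics. The metric behind spatial attention is a
kernel metric in the sense of Hiai and Petz \cite{HP}, and we treat its kernel
by a Fourier method familiar from matrix inequalities \cite{BP}. Bounding a
quadratic cost by a winding number is reminiscent of optimal quantum pumps
\cite{AEGS}. Our constant gains use Zolotarev's construction of rational
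functions from elliptic ones \cite{Akhiezer}. To our knowledge, the effect of
idle states on attention has not been studied before.

\subsubsection*{Organization of this article}
Section~\ref{sec:notation} collects preliminaries and Section~\ref{sec:problem}
states the problem. Section~\ref{sec:main} proves the lower bound and derives
the asymptotics from two constructions, given in Sections~\ref{sec:spatial}
and~\ref{sec:temporal}. Noise is treated in Section~\ref{sec:noise}.
Sections~\ref{sec:example} and~\ref{sec:conclusions} contain an example and
closing comments.

\section{Notation and preliminaries}\label{sec:notation}
We write $\mathbb S^n_+$ for the positive definite $n\times n$ matrices,
$\lambda_1\ge\dots\ge\lambda_n$ for their eigenvalues, and $\|\cdot\|$,
$\|\cdot\|_F$ for the operator and Frobenius norms. Matrix logarithms are
principal. The letter $c$ denotes absolute constants, and $c_n$ denotes constants
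depending only on $n$. Both may change from line to line. Put
\[
s(y):=1-\sech y .
\]
This function is even, increases with $|y|$, and satisfies $s(y)\le y^2/2$ and
$s(\log(a/b))=(a-b)^2/(a^2+b^2)$.

Throughout, $\tau$ is a random variable with density $\frac12\sech(\pi\tau/2)$.
We use the classical integrals
\begin{equation}\label{eq:tau}
\E e^{\iu\tau y}=\sech y,\qquad \E\tau^2=1,\qquad \E|\tau|=8G/\pi^2 .
\end{equation}
Let $\chi$ be the piecewise linear function that interpolates $x^2$ at the
integers. It is convex, and $x^2\le\chi(x)\le x^2+\frac14$.

\begin{lemma}[The function $\Phi$]\label{lem:Phi}
We have $\Phi(h)=\pi^2\,\E\chi(\tau h/2\pi)$. For $h>0$, the function $\Phi$ is
convex, $\Phi(h)/h$ is nondecreasing, and
\begin{equation}\label{eq:Phibounds}
0\le\Phi'(h)\le\gamma+\frac h2,\qquad
0<\Phi(h)-\gamma h\le\frac{8h}{\pi(e^{\pi^2/h}-1)} .
\end{equation}
\end{lemma}

\begin{proof}
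The periodic function $\chi(x)-x^2$ equals $x(1-x)$ on $[0,1]$, so its Fourier
series is $\sum_{k\ge1}(1-\cos2\pi kx)/(\pi k)^2$. With \eqref{eq:tau} this
gives the representation, and hence convexity. Since $\Phi(0)=0$, the ratio
$\Phi(h)/h$ is nondecreasing. The bound on $\Phi'$ follows from
$|\chi'(x)|\le1+2|x|$. Finally, $\chi(x)=|x|+2\sum_{k\ge1}(|x|-k)_+$ gives
\[
\Phi(h)-\gamma h=\pi h\sum_{k\ge1}\E(|\tau|-2\pi k/h)_+ .
\]
The density of $|\tau|$ is at most $2e^{-\pi\tau/2}$, so the $k$th expectation
lies in $(0,\,8\pi^{-2}e^{-\pi^2k/h}]$.
\end{proof}

For $\Sigma\in\mathbb S^N_+$ and symmetric $Y$, with entries taken in an
orthonormal eigenbasis of $\Sigma$, define the norm
\[
|Y|_\Sigma^2:=\sum_{j,k}\frac{Y_{jk}^2}{2(\lambda_j^2+\lambda_k^2)} .
\]

\begin{lemma}[The attention metric]\label{lem:metric}
\textup{(i)} $|Y|_\Sigma=\min\{\|A\|_F: A\Sigma+\Sigma A^\top=Y\}$, and the
minimum is attained by a gain that depends smoothly on $(\Sigma,Y)$.

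\textup{(ii)} Let $f:\mathbb R\to\mathbb R$ be smooth with $|f'|\le1$, and put
$f_j=f(\log\lambda_j)$. Let $\tilde Y$ and $Z_\tau$ be the derivatives, in the
direction $Y$, of $\tilde\Sigma=e^{f(\log\Sigma)}$ and of
$e^{\iu\tau f(\log\Sigma)}$. Then
\begin{equation}\label{eq:embed}
\tfrac14\E\|Z_\tau\|_F^2=|\tilde Y|^2_{\tilde\Sigma}
=\sum_{j,k}\frac{s(f_j-f_k)}{2(\lambda_j-\lambda_k)^2}\,Y_{jk}^2
\le|Y|^2_\Sigma ,
\end{equation}
where terms with $\lambda_j=\lambda_k$ are understood as limits.
\end{lemma}

\begin{proof}
(i) The constraint reads $Y_{jk}=\lambda_kA_{jk}+\lambda_jA_{kj}$, so
$Y_{jk}^2\le(\lambda_j^2+\lambda_k^2)(A_{jk}^2+A_{kj}^2)$. Equality holds for
$A=\Lambda\Sigma$, where $\Lambda\Sigma^2+\Sigma^2\Lambda=Y$.

(ii) The derivative of a matrix function multiplies $Y_{jk}$ by the divided
difference of the function at $\lambda_j,\lambda_k$ \cite[Thm.~V.3.3]{Bhatia}.
The two equalities follow from this and from
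$\E|e^{\iu\tau f_j}-e^{\iu\tau f_k}|^2=2s(f_j-f_k)$. The sum equals
$|Y|_\Sigma^2$ when $f(y)=y$, and in general
$|f_j-f_k|\le|\log\lambda_j-\log\lambda_k|$.
\end{proof}

We shall also use the orthogonal lattice realization of all-pass filters
\cite{GM}. It states that if $b$ is a finite Blaschke product of degree $N-1$
with real coefficients, then there is $R\in O(N)$, partitioned with $R_{11}$
scalar, such that
\begin{equation}\label{eq:lattice}
b(1/z)=R_{11}+R_{12}(zI-R_{22})^{-1}R_{21}.
\end{equation}

\section{Problem formulation}\label{sec:problem}

\begin{problem}[Steering with $m$ idle states]\label{prob:main}
Given $T>0$, $B\in\mathbb R^{n\times d}$,
$\Sigma_\init,\Sigma_\fin\in\mathbb S^n_+$ and an integer $m\ge0$, determine the
infimum of $J_\alpha(A,\Sigma)$ over all $C\in\mathbb S^m_+$ and all square gains
$A$ of size $n+m$, subject to
\begin{gather}
\dot\Sigma_t=A_t\Sigma_t+\Sigma_tA_t^\top+(BB^\top\oplus0),\label{eq:lyap}\\
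\Sigma_0=\Sigma_\init\oplus C,\qquad\Sigma_T=\Sigma_\fin\oplus C.\label{eq:ends}
\end{gather}
Here $A\in L^2$ if $\alpha=1$, and $A\in H^1$ otherwise.
\end{problem}

For each $C$ this is an instance of the problem in \cite{SEAG}, and $m=0$ is
that problem for the plant alone. For $0<\alpha\le1$ let $V_\alpha(m)$ be
$T/\alpha$ times the infimum. For $\alpha=0$ we follow \cite[Problem~3]{SEAG},
and let $V_0(m)$ be the infimum of $T^2\|A\|_F^2$ over all $C$ and all
\emph{constant} feasible gains. Set $V_\alpha(\infty):=\inf_mV_\alpha(m)$.

Idle states may be left unused, so $V_\alpha(m)$ is nonincreasing in $m$.
Temporal attention is nonnegative and vanishes for constant gains, so
\begin{equation}\label{eq:order}
V_1(m)\le V_\alpha(m)\le V_0(m).
\end{equation}
It therefore suffices to estimate $V_1$ and $V_0$. Rescaling time shows that
these are unchanged when $(T,BB^\top)$ is replaced by $(1,TBB^\top)$, so we take
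$T=1$ in all proofs. The size of the steering task is measured by
\begin{equation}\label{eq:D}
D:=\sum_{j=1}^n\left|\log\frac{\lambda_j(\Sigma_\fin)}{\lambda_j(\Sigma_\init)}\right| .
\end{equation}

\section{Main results}\label{sec:main}

\subsection{A lower bound for every protocol}

\begin{thm}[Lower bound]\label{thm:lower}
Let $B=0$. For all endpoints, all $m\ge0$ and all $\alpha\in[0,1]$,
\[
V_\alpha(m)\ \ge\ (n+m)\,\Phi\Big(\frac{D}{n+m}\Big)-\frac{\pi^2n}{4}
\ \ge\ \gamma D-\frac{\pi^2n}{4}.
\]
\end{thm}

\begin{proof}
By \eqref{eq:order} and \eqref{eq:Phibounds}, it suffices to prove the first
inequality for $\alpha=1$. Let $(A,\Sigma)$ be feasible and put $N=n+m$. The path
$\Sigma_t$ is congruent to $\Sigma_0$, so it stays positive definite. Fix a smooth
$f$ with $|f'|\le1$, and set
\[
D_f:=\tr f(\log\Sigma_\fin)-\tr f(\log\Sigma_\init).
\]

\emph{Step 1: A family of unitary paths.} Define
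$U_t:=e^{-\iu\tau f(\log\Sigma_0)}e^{\iu\tau f(\log\Sigma_t)}$. By
Lemma~\ref{lem:metric},
\begin{equation}\label{eq:step1}
\int_0^1\|A_t\|_F^2\dd t\ \ge\ \frac14\,\E\int_0^1\|\dot U_t\|_F^2\dd t .
\end{equation}
We have $U_0=I$. By \eqref{eq:ends}, $U_1$ has the form $U'\oplus I_m$, and the
continuous branch of $\arg\det U_t$ increases by $\tau D_f$.

\emph{Step 2: Winding numbers.} Fix $\tau$. Give the unitary group its
bi-invariant Frobenius metric, and lift $U_t$ to the universal cover. By the
Hopf--Rinow theorem, the lifted endpoints are joined by a minimizing geodesic.
Its projection is a path $e^{\iu tH}$, with $H$ Hermitian, that is homotopic to
$U_t$ with fixed endpoints. Hence
\[
e^{\iu H}=U_1,\qquad \tr H=\tau D_f,\qquad
\|H\|_F^2\le\int_0^1\|\dot U_t\|_F^2\dd t .
\]
Write the eigenvalues of $H$ as $2\pi x_1,\dots,2\pi x_N$. At least $m$ of the
$x_j$ are integers, and for these $x_j^2=\chi(x_j)$. The others satisfy
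$x_j^2\ge\chi(x_j)-\frac14$. By convexity,
\[
\frac14\int_0^1\|\dot U_t\|_F^2\dd t\ \ge\ \pi^2\sum_jx_j^2
\ \ge\ \pi^2N\chi\Big(\frac{\tau D_f}{2\pi N}\Big)-\frac{\pi^2n}4 .
\]
Taking expectations and using \eqref{eq:step1} and Lemma~\ref{lem:Phi}, we get
$J_1\ge N\Phi(D_f/N)-\pi^2n/4$.

\emph{Step 3: Choice of $f$.} We have $D_f=\int f'(y)\xi(y)\dd y$, where
\[
\xi(y)=\sum_{j=1}^n\big(\mathbf 1\{\lambda_j(\Sigma_\fin)>e^y\}
-\mathbf 1\{\lambda_j(\Sigma_\init)>e^y\}\big).
\]
Both spectra are sorted, so for each $y$ the nonzero summands have the same sign.
Thus $\int|\xi|=D$. Letting $f'$ approximate the sign of the step function $\xi$
gives $D_f\to D$.
\end{proof}

\subsection{Sharp asymptotics}

\begin{thm}[Minimum attention with idle states]\label{thm:main}
Let $B=0$. For fixed $n$ and $D\to\infty$, uniformly in the endpoints and in
$\alpha\in[0,1]$:
\begin{enumerate}
\item[\textup{(i)}] if $D/m\to h\in(0,\infty)$, then $V_\alpha(m)/D\to\Phi(h)/h$;
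\item[\textup{(ii)}] $V_\alpha(\infty)=\gamma D+O(\log^6D)$.
\end{enumerate}
Moreover, for all $n$ and all endpoints,
\begin{equation}\label{eq:uniform}
-\frac{\pi^2}4\ \le\ \frac{V_1(\infty)-\gamma D}{n}\ \le\ c\log\log(3+D/n).
\end{equation}
\end{thm}

\begin{proof}
The lower bounds come from Theorem~\ref{thm:lower}. For the upper bounds we use
\eqref{eq:order} and Theorems~\ref{thm:spatial} and~\ref{thm:temporal} below.
Part (i) is immediate from Theorem~\ref{thm:temporal}. For $D\ge1$ take
$m=\lceil D\log(3+D/n)\rceil$. Then \eqref{eq:Phibounds} gives
\[
m\Phi(D/m)-\gamma D\le\frac{8D}{\pi((3+D/n)^9-1)}\le n .
\]
Now Theorem~\ref{thm:temporal} yields (ii), and Theorem~\ref{thm:spatial} yields
\eqref{eq:uniform}. For $D<1$, \eqref{eq:uniform} follows from the bound on
$V_1(0)$ in Theorem~\ref{thm:spatial}.
\end{proof}

\begin{remark}[Number of idle states]
Fix $n$ and let $B=0$. Since $\Phi(h)\ge h^2/4$, Theorem~\ref{thm:lower} shows
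that the cost grows quadratically in $D$ when $m$ is bounded, and that a linear
cost requires $m$ of order at least $D$. Since $\Phi(h)>\gamma h$, attaining the
constant $\gamma$ requires $m/D\to\infty$.
\end{remark}

\section{Spatial attention}\label{sec:spatial}
For $\alpha=1$ we follow the covariance path from the introduction, but drive it
with the least gain of Lemma~\ref{lem:metric}(i).

\begin{thm}[Upper bound for $\alpha=1$]\label{thm:spatial}
Let $B=0$. Then $V_1(0)\le D^2/4+\pi^2n$, and for $m\ge1$ and $D>0$,
\[
V_1(m)\le m\,\Phi(D/m)+n\big(12+2\log(1+2m/D)\big).
\]
\end{thm}

\begin{proof}
\emph{Step 1: The scalar path.} Let $\ell\in\mathbb R$, $N\ge1$, $h=\ell/N$, and
\begin{equation}\label{eq:theta}
\theta_p:=\pi(2p-N-1)/N,\qquad p=1,\dots,N .
\end{equation}
Consider the signed cyclic shift $e_j\mapsto e_{j+1}$ for $j<N$,
$e_N\mapsto(-1)^{N-1}e_1$. Its eigenvectors are
$v_p=N^{-1/2}(e^{\iu j\theta_p})_{j=1}^N$, with eigenvalues $e^{-\iu\theta_p}$.
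It therefore equals $e^\Omega$ for $\Omega=-\sum_p\iu\theta_pv_pv_p^*$.
Differentiating
$\frac1N\sum_pe^{\iu x\theta_p}=\frac{\sin\pi x}{N\sin(\pi x/N)}$ at $x=j-k$
shows that $\Omega$ is real and antisymmetric, with
\[
\Omega_{jk}^2=\frac{\pi^2}{N^2\sin^2(\pi(j-k)/N)},\qquad j\ne k .
\]
The path
\[
\Sigma_t=e^{t\Omega}\diag\big(e^{(j-1+t)h}\big)_{j=1}^N\,e^{-t\Omega}
\]
joins $1\oplus C$ to $e^\ell\oplus C$, where $C=\diag(e^h,\dots,e^{(N-1)h})$. By
Lemma~\ref{lem:metric}(i), it is produced by a smooth gain of cost
\begin{equation}\label{eq:ladder}
\mathcal E_N(\ell)=\int_0^1|\dot\Sigma_t|^2_{\Sigma_t}\dd t
=\frac{Nh^2}4+\sum_{k=1}^{N-1}\frac{(N-k)\,\pi^2\,s(kh)}{N^2\sin^2(\pi k/N)} .
\end{equation}

\emph{Step 2: Estimating the cost.} The expansion
$\pi^2/\sin^2\pi x=\sum_{j\in\mathbb Z}(x-j)^{-2}$ gives
$\pi^2/\sin^2\pi x\le x^{-2}+(1-x)^{-2}+4$ on $(0,1)$. Hence
\[
\frac{(N-k)\pi^2}{N^2\sin^2(\pi k/N)}
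\le\frac N{k^2}-\frac1k+\frac1{N-k}+\frac{4(N-k)}{N^2}.
\]
Multiply by $s(kh)\in[0,1]$, sum over $k$, and use $\sech y\le2e^{-|y|}$. For
$h\neq0$ this gives
\begin{equation}\label{eq:ladderbound}
\mathcal E_N(\ell)\le N\Phi(h)+\sum_{k\ge1}\frac{\sech kh}k+2
\le N\Phi(h)+2\log(1+1/|h|)+2 .
\end{equation}

\emph{Step 3: Sharing the idle states.} Work in an ordered orthonormal eigenbasis
of $\Sigma_\init$, and let
$\ell_j=\log(\lambda_j(\Sigma_\fin)/\lambda_j(\Sigma_\init))$. Make plant
coordinate $j$ the first coordinate of a block of size
\begin{equation}\label{eq:alloc}
N_j=1+\lfloor m|\ell_j|/D\rfloor .
\end{equation}
Then $\sum_jN_j\le n+m$ and $h_j:=|\ell_j|/N_j\le D/m$. Since $\Phi(h)/h$ is
nondecreasing,
\begin{equation}\label{eq:allocbound}
\sum_jN_j\Phi(h_j)\le m\,\Phi(D/m).
\end{equation}
A block with $N_j=1$ costs $\ell_j^2/4\le\Phi(h_j)$. A block with $N_j\ge2$ has
$h_j\ge D/(2m)$. By \eqref{eq:ladderbound}, the direct sum $A'_t$ of the gains of
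Step~1 costs at most $m\Phi(D/m)+n(2+2\log(1+2m/D))$. After each block
covariance is scaled by $\lambda_j(\Sigma_\init)$, this gain steers the plant from
$\Sigma_\init$ to $\diag(\lambda_j(\Sigma_\fin))$ and restores the idle states.

\emph{Step 4: Rotating the eigenvectors.} Write
$\Sigma_\fin=e^W\diag(\lambda_j(\Sigma_\fin))e^{-W}$ with $W$ antisymmetric and
$\|W\|\le\pi$. Extend $W$ by zero to the idle states. The gain
$e^{tW}(W+A'_t)e^{-tW}$ is feasible. Each block contains a single plant
coordinate, so $W$ has zero diagonal blocks and is orthogonal to $A'_t$. The added
cost is thus $\|W\|_F^2\le\pi^2n<10n$. Taking every $N_j=1$ instead of
\eqref{eq:alloc} gives the bound on $V_1(0)$.
\end{proof}

\section{Temporal attention}\label{sec:temporal}
The gains above vary in time, and temporal attention weighs this variation by a
covariance that can be exponentially large in $D$. To cover $\alpha<1$ we
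construct gains that are constant and meet the endpoint conditions exactly.

\begin{thm}[Upper bound for constant gains]\label{thm:temporal}
Let $B=0$. For all endpoints and all $m\ge1$,
\[
V_0(m)\le m\,\Phi(D/m)+c_n(1+D/m)^2\log^6(2m).
\]
\end{thm}

We construct the transition matrix $M=e^A$, first for a scalar plant. In that
case the idle states act as an all-pass filter, which we choose so as to place the
eigenvalues of $M$.

\subsection{Constant gains from all-pass filters}

\begin{lemma}[Realization]\label{lem:real}
Let $\Theta$ be a real Blaschke product of degree $N$ with $\Theta(0)=0$, and let
$r>1$. Suppose that $\Theta(z)=r$ has $N$ distinct roots $z_p=e^{a_p}$, with
$|\Imag a_p|\le\pi/2$. Put
\[
w_p=\frac r{z_p\Theta'(z_p)},\qquad\kappa_0=\sum_p|w_p|,\qquad\mu_0=\max_p|a_p| .
\]
Then there are $M\in\mathbb R^{N\times N}$ and $C\in\mathbb S_+^{N-1}$ such that
$M(1\oplus C)M^\top=r^2\oplus C$ and
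\begin{equation}\label{eq:resolvent}
e_1^\top(zI-M)^{-1}e_1=\frac{\Theta(z)}{z(\Theta(z)-r)} .
\end{equation}
A similarity of condition number at most $4\kappa_0$ takes $M$ to a normal matrix
with eigenvalues $z_p$, and
$\|\log M\|_F^2\le\sum_p|a_p|^2+32\kappa_0^2\mu_0^2$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:lattice} to $b(z)=\Theta(z)/z$, for which $b(1/z)=z/\Theta(z)$,
and set $M_0=(r\oplus I)R$. Then $M_0M_0^\top=r^2\oplus I$, and the Schur
complement formula gives \eqref{eq:resolvent} for $M_0$. So $M_0$ has the simple
eigenvalues $z_p$, and its spectral projections satisfy
$e_1^\top\Pi_pe_1=w_p\ne0$. In particular $\sum_pw_p=1$ and $\kappa_0\ge1$.

The rows $e_1^\top\Pi_p$ form a basis of left eigenvectors that is closed under
conjugation. Hence
\[
\|v\|_*^2:=\sum_p|e_1^\top\Pi_pv|^2/|w_p|
\]
is the complexification of a Euclidean norm on $\mathbb R^N$ for which $M_0$ is
normal. We have $\|e_1\|_*^2=\kappa_0$, and the Cauchy--Schwarz inequality gives
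$|e_1^\top v|\le\sqrt{\kappa_0}\|v\|_*$. Write $v=v_1e_1+v'$ with $v'$ in the
hyperplane $E=\{v:v_1=0\}$, and define
$\|v\|_\circ^2:=\kappa_0v_1^2+\|v'\|_*^2$. Then
\[
\tfrac12\|v\|_*^2\le\|v\|_\circ^2
\le(\kappa_0^2+(1+\kappa_0)^2)\|v\|_*^2\le5\kappa_0^2\|v\|_*^2 .
\]
There is an invertible $S$ with $\|v\|_\circ=\sqrt{\kappa_0}\|(1\oplus S)v\|$.
Set $M=(1\oplus S)M_0(1\oplus S)^{-1}$ and $C=SS^\top$. All claims except the
last follow, and also $\|\log M\|\le4\kappa_0\mu_0$.

The quantity $\|\log M\|_F$ is the Hilbert--Schmidt norm of $\log M_0$ for
$\|\cdot\|_\circ$. The two norms agree on $E$, and
$E'=\{v\in E:(\log M_0)v\in E\}$ has codimension at most two. Extend a
$\circ$-orthonormal basis of $E'$ to one of $\mathbb R^N$. The vectors in $E'$
contribute at most the squared Hilbert--Schmidt norm for $\|\cdot\|_*$, which is
$\sum_p|a_p|^2$. Each remaining vector contributes at most
$16\kappa_0^2\mu_0^2$.
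\end{proof}

\subsection{An elliptic filter}
For $h>0$ put $q=e^{-h/2}$ and
\begin{equation}\label{eq:phi}
\phi_h(\zeta):=\zeta\prod_{j=1,3,5,\dots}
\Big(\frac{1+q^j/\zeta}{1+q^j\zeta}\Big)^{\epsilon_j},
\end{equation}
where $\epsilon_j=1$ for $j\equiv1,3$ and $\epsilon_j=-1$ for $j\equiv5,7\pmod8$.
For $|\theta|<\pi$, let $a_h(\theta)$ be the continuous logarithm of
$\phi_h(q^{-1}e^{\iu\theta})$ that is real at $\theta=0$. The eigenvalues of our
gain will be samples of $a_h$.

\begin{lemma}[The eigenvalue curve]\label{lem:curve}
For all $h>0$ and $|\theta|<\pi$:
\begin{enumerate}
\item[\textup{(i)}] $\frac1{2\pi}\int_{-\pi}^\pi|a_h|^2=\Phi(h)$ and
$|\Imag a_h(\theta)|\le\pi/2$;
\item[\textup{(ii)}] $|a_h'(\theta)|\le\frac3{\pi-|\theta|}$ and
$|a_h(\theta)-\frac h2|\le3+3\log\frac\pi{\pi-|\theta|}$;
\item[\textup{(iii)}] $|a_h'(0)|\ge1/8$ if $h\ge2$.
\end{enumerate}
\end{lemma}

\begin{proof}
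Expand the logarithm of each factor in \eqref{eq:phi}. Use
$\iu\theta=\log(1+e^{\iu\theta})-\log(1+e^{-\iu\theta})$ and
$\sum_j\epsilon_jq^{(j-1)k}=(1+e^{-kh})/(1+e^{-2kh})$. This gives the $L^2$
expansion
\begin{equation}\label{eq:fourier}
a_h(\theta)=\frac h2+\sum_{k\ne0}\frac{(-1)^kg(kh)}k\,e^{-\iu k\theta},
\qquad g(y):=\frac{1-e^{-y}}{1+e^{-2y}} .
\end{equation}
Direct calculation shows that $g(y)^2+g(-y)^2=g(y)+g(-y)=s(y)$. The first claim of
(i) is therefore Parseval's identity. Also
$\Imag a_h(\theta)=\sum_{k\ge1}(-1)^{k+1}s(kh)\sin(k\theta)/k$, so that
\[
\Imag a_h'(\theta)=\frac12+\sum_{k\ge1}(-1)^k\sech(kh)\cos k\theta
=\pi\rho(\pi-\theta).
\]
By \eqref{eq:tau}, $\rho$ is the even probability density of $h\tau$ modulo
$2\pi$. Integrating from $0$ proves the second claim.

Differentiating \eqref{eq:fourier} as a distribution gives, on $(-\pi,\pi)$,
\begin{equation}\label{eq:parts}
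(1+e^{-\iu\theta})\,a_h'(\theta)
=-\iu\sum_{k\in\mathbb Z}(-1)^k\big[g(kh)-g((k-1)h)\big]e^{-\iu k\theta}.
\end{equation}
The function $g$ decreases from $g(-\infty)=0$ to $(1-\sqrt2)/2$ and then
increases to $g(\infty)=1$, so its total variation is $\sqrt2$. Since
$|1+e^{-\iu\theta}|\ge2(\pi-|\theta|)/\pi$, the bound on $a_h'$ follows. It gives
$|a_h(\theta)-a_h(0)|\le3\log\frac\pi{\pi-|\theta|}$. The right side has mean $3$
and $a_h$ has mean $h/2$, so $|a_h(0)-h/2|\le3$. This proves (ii).

For (iii), isolate the term $k=1$ in \eqref{eq:parts} to get
$2|a_h'(0)|\ge2g(h)-\sqrt2$, and note that $g(h)\ge g(2)>0.84$.
\end{proof}

\begin{lemma}[The filter]\label{lem:filter}
The function $\phi_h$ is injective on $|\zeta|=q^{-1}$. For each $N\ge1$ there is
a real Blaschke product $\Theta$ of degree $N$ such that
\begin{equation}\label{eq:semiconj}
\Theta(\phi_h(\zeta))=\phi_{Nh}\big(-(-\zeta)^N\big).
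\end{equation}
It satisfies $\Theta(0)=0$, and $\Theta(-u)<0$ for all $u>0$.
\end{lemma}

\begin{proof}
The product $\vartheta(x)=\prod_{k\ge0}(1+q^{8k}x)(1+q^{8k+8}/x)$ satisfies
$\vartheta(q^8/x)=\vartheta(x)$ and $\vartheta(1/x)=\vartheta(x)/x$. Since
\[
\phi_h(\zeta)=\zeta\,
\frac{\vartheta(q/\zeta)\,\vartheta(q^3/\zeta)}{\vartheta(q\zeta)\,\vartheta(q^3\zeta)},
\]
these identities give $\phi_h(1/\zeta)=\phi_h(q^4\zeta)=1/\phi_h(\zeta)$. Thus
$\phi_h$ is a meromorphic function on the torus $\mathbb C^*/q^{8\mathbb Z}$. It
has degree two, with zeros $-q,-q^3$ and poles $-q^{-1},-q^{-3}$. It is invariant
under the involution $\zeta\mapsto q^4/\zeta$, whose orbits are therefore its
fibers. The involution moves the circle $|\zeta|=q^{-1}$ to a different circle of
the torus, which proves injectivity.

We have $|\phi_h|=1$ on $|\zeta|=1$ and on $|\zeta|=q^4$. By the maximum
principle $|\phi_h|<1$ for $q^4<|\zeta|<1$, and hence $|\phi_h|>1$ for
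$1<|\zeta|<q^{-4}$.

The map $\zeta\mapsto-(-\zeta)^N$ is an $N$-fold covering of the torus of
$\phi_{Nh}$ by that of $\phi_h$. It respects the involutions, complex conjugation
and the two annuli. So the right side of \eqref{eq:semiconj} has degree $2N$ and
is constant on the fibers of $\phi_h$. It is therefore a real rational function
$\Theta$ of $\phi_h$, of degree $N$. This function maps the unit disc and the unit
circle into themselves, so it is a Blaschke product.

Taking $\zeta=-q$ gives $\Theta(0)=0$. By \eqref{eq:phi}, $\phi_h$ maps
$(-q^{-1},-q)$ onto the negative axis. The covering maps this interval to
$(-q^{-N},-q^N)$, where $\phi_{Nh}<0$.
\end{proof}

\begin{prop}[Scalar plant]\label{prop:scalar}
Let $\ell\in\mathbb R$ and $N\ge1$. For a large enough absolute constant $c$, put
$\kappa=c\log(2N)$ and $\mu=c(|\ell|/N+\log(2N))$. There are
$M\in\mathbb R^{N\times N}$ and $C\in\mathbb S^{N-1}_+$ with
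$M(1\oplus C)M^\top=e^\ell\oplus C$ such that:
\begin{enumerate}
\item[\textup{(a)}] a similarity of condition number at most $\kappa$ takes $M$
to a normal matrix, whose eigenvalues $e^a$ have $|a|\le\mu$ and
$|\Imag a|\le\pi/2$;
\item[\textup{(b)}] $0\le e_1^\top M(uI+M)^{-1}e_1\le1$ for all $u>0$;
\item[\textup{(c)}] $\|\log M\|_F^2\le N\Phi(|\ell|/N)+\kappa^2\mu^2$.
\end{enumerate}
\end{prop}

\begin{proof}
For $|\ell|<8$ take $M=e^{\ell/2}\oplus I$. Replacing $(M,C)$ by
$(M^{-1},e^{-\ell}C)$ changes the sign of $\ell$ and preserves (a)--(c). For (b)
this follows from $M^{-1}(uI+M^{-1})^{-1}=I-M(u^{-1}I+M)^{-1}$. So let $\ell\ge8$.

By Lemma~\ref{lem:curve}(ii) and continuity, there is $h$ with $|Nh-\ell|\le6$ and
$2a_{Nh}(0)=\ell$. In particular $Nh\ge2$. Let $r=e^{\ell/2}$, and take $\Theta$
from Lemma~\ref{lem:filter} and $\theta_p$ from \eqref{eq:theta}. For $\theta$ near
$\theta_p$, identity \eqref{eq:semiconj} reads
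\[
\Theta\big(e^{a_h(\theta)}\big)=e^{a_{Nh}(N(\theta-\theta_p))} .
\]
Thus the $N$ distinct points $z_p=e^{a_h(\theta_p)}$ solve $\Theta(z)=r$, and
differentiation gives $w_p=a_h'(\theta_p)/(Na_{Nh}'(0))$. Let $M$ and $C$ be given
by Lemma~\ref{lem:real}. With $p'=\min(p,N+1-p)$ we have
$\pi-|\theta_p|=\pi(2p'-1)/N$. So Lemma~\ref{lem:curve} gives
\[
\kappa_0\le\sum_p\frac{24}{\pi(2p'-1)}=O(\log(2N)),\qquad
\mu_0\le\frac h2+3+3\log N ,
\]
which proves (a). By \eqref{eq:resolvent}, the quantity in (b) equals
$r/(r-\Theta(-u))$, and this lies in $(0,1)$.

For (c), divide $(-\pi,\pi)$ into $N$ equal cells, whose midpoints are the
$\theta_p$. By the bound on $a_h'$, the mean of $|a_h(\theta)-a_h(\theta_p)|$ over
the $p$th cell is $O(1/p')$. This includes the end cells, where the singularity is
logarithmic. Averaging the inequality
$|a_h(\theta_p)|^2\le|a_h(\theta)|^2+2\mu_0|a_h(\theta)-a_h(\theta_p)|$ over each
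cell gives
\[
\sum_p|a_h(\theta_p)|^2\le N\Phi(h)+O(\mu_0\log(2N)).
\]
Finally, $N\Phi(h)\le N\Phi(\ell/N)+6(\gamma+h/2)$ by \eqref{eq:Phibounds}, and
(c) follows from Lemma~\ref{lem:real}.
\end{proof}

\subsection{Arbitrary endpoints}
We reduce to scalar plants by a triangular factorization in a generic basis, an
idea borrowed from randomized rank-revealing factorizations \cite{DDH}.

\begin{proof}[Proof of Theorem~\ref{thm:temporal}]
\emph{Step 1: A common triangular frame.} For $\iota\in\{\init,\fin\}$ write
$\Sigma_\iota=O_\iota\diag(\lambda_j(\Sigma_\iota))O_\iota^\top$ with
$O_\iota\in O(n)$. The leading principal minors of a Haar orthogonal matrix are
almost surely nonzero. So there is $\delta=\delta(n)>0$ such that, with probability
greater than $1/2$, all of them have modulus at least $\delta$. Hence some
$O\in O(n)$ gives this property to both $O^\top O_\init$ and $O^\top O_\fin$.

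Every $k\times k$ minor of $O^\top\Sigma_\iota O$ has modulus at most
$\lambda_1\cdots\lambda_k$. By the Cauchy--Binet formula, the leading one is at
least $\delta^2\lambda_1\cdots\lambda_k$. Factor
\[
O^\top\Sigma_\iota O=L_\iota\Lambda_\iota L_\iota^\top ,
\]
with $L_\iota$ unit lower triangular and $\Lambda_\iota$ diagonal. Each entry in
column $k$ of $L_\iota$ is a $k\times k$ minor divided by the leading one. The
entry $(\Lambda_\iota)_{kk}$ is a ratio of consecutive leading minors. Therefore
\[
\|L_\iota^{\pm1}\|\le c_n,\qquad
\delta^2\le(\Lambda_\iota)_{kk}/\lambda_k(\Sigma_\iota)\le\delta^{-2}.
\]
In the plant coordinates $(OL_\init)^{-1}x$, the task is to steer $\Lambda_\init$
to $K\Lambda_\fin K^\top$. Here $K=L_\init^{-1}L_\fin$ is unit lower triangular and
$\|K\|\le c_n$.

\emph{Step 2: The diagonal part.} Put
$\ell_j=\log((\Lambda_\fin)_{jj}/(\Lambda_\init)_{jj})$, so that
$\sum_j|\ell_j|\le D':=D+c_n$. Choose block sizes by \eqref{eq:alloc} with $D'$ in
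place of $D$. Let $M'$ be the direct sum of the matrices from
Proposition~\ref{prop:scalar}. It steers $\Lambda_\init\oplus C$ to
$\Lambda_\fin\oplus C$ for a suitable $C$. All blocks satisfy (a)--(c) with
\[
\kappa=c\log(2m),\qquad\mu=c_n(1+D/m)\log(2m),
\]
and we may assume $\kappa,\mu\ge1$. By \eqref{eq:allocbound} for $D'$ and by
\eqref{eq:Phibounds},
\begin{equation}\label{eq:diagpart}
\|\log M'\|_F^2\le m\,\Phi(D/m)+c_n\kappa^2\mu^2 .
\end{equation}

\emph{Step 3: The triangular part.} Let the $n$ columns of $P$ be the first
coordinate vectors of the blocks, and set $M=(I+P(K-I)P^\top)M'$. This matrix
steers $\Lambda_\init\oplus C$ to $K\Lambda_\fin K^\top\oplus C$. It is block lower
triangular, with the same diagonal blocks as $M'$. So $A:=\log M$ exists and is
real, and it has the same diagonal blocks as $\log M'$. Thus
\begin{equation}\label{eq:pyth}
\|A\|_F^2=\|\log M'\|_F^2+\|A-\log M'\|_F^2 .
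\end{equation}
Let $R_u=(uI+M')^{-1}$ and $\Delta_u=P^\top M'R_uP$. The integral formula for the
logarithm and the Woodbury identity give
\begin{align*}
A-\log M'&=\int_0^\infty\big[R_u-(uI+M)^{-1}\big]\dd u\\
&=\int_0^\infty R_uP\big(I+(K-I)\Delta_u\big)^{-1}(K-I)P^\top M'R_u\dd u .
\end{align*}
By (b), $\Delta_u$ is diagonal with entries in $[0,1]$. So $(K-I)\Delta_u$ is
strictly triangular and bounded, and the inverse in the last line has norm at most
$c_n$. By (a), $\|R_u\|\le\kappa/\max(u,e^{-\mu})$ and
$\|M'R_u\|\le\kappa\min(1,e^\mu/u)$. The integrand has rank at most $n$, and hence
\begin{equation}\label{eq:offdiag}
\|A-\log M'\|_F\le c_n\kappa^2\int_0^\infty
\frac{\min(1,e^\mu/u)}{\max(u,e^{-\mu})}\dd u=c_n\kappa^2(2+2\mu).
\end{equation}
Since $\|\log M'\|\le\kappa\mu$, we also obtain $\|A\|\le c_n\kappa^2\mu$.

\emph{Step 4: The original coordinates.} Conjugating $A$ by $OL_\init$ on the plant
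coordinates gives a constant feasible gain. Only the $n$ plant rows and columns
change, and afterwards their entries have a sum of squares at most $c_n\|A\|^2$. By
\eqref{eq:diagpart}--\eqref{eq:offdiag}, the cost is at most
$m\Phi(D/m)+c_n\kappa^4\mu^2$, as claimed.
\end{proof}

\section{Spatial attention in the presence of noise}\label{sec:noise}
Write $V_\alpha^B$ to display the dependence on $B$, and let $\nu$ be the least
eigenvalue of $\Sigma_\init\oplus\Sigma_\fin$. The next estimate assumes no lower
bound on $C$ or on the intermediate covariances.

\begin{thm}[Effect of noise]\label{thm:noise}
For all $B$, all endpoints and all $0\le m\le\infty$,
\[
\Big|\sqrt{V_1^B(m)}-\sqrt{V_1^0(m)}\Big|\le\frac{T\|BB^\top\|_F}{2\nu}.
\]
\end{thm}

\begin{proof}
Take $T=1$ and $Q=BB^\top\oplus0$. By Lemma~\ref{lem:metric}(i), the least cost of
following a positive definite $H^1$ path is $\int|\dot\Sigma-Q|^2_\Sigma\dd t$ with
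noise and $\int|\dot\Sigma|_\Sigma^2\dd t$ without it. Fix $0<\nu'<\nu$. Choose a
smooth $f$ with $0\le f'\le1$ that is constant below $\log\nu'$ and equals the
identity above $\log\nu$. If $\Sigma$ satisfies \eqref{eq:ends}, then so does
$\tilde\Sigma=e^{f(\log\Sigma)}$, with $C$ replaced by $e^{f(\log C)}$.

Put $\eta=\|Q\|_F/(2\nu')$. Since $\tilde\Sigma\ge\nu'I$, we have
$|Q|_{\tilde\Sigma}\le\eta$. The function $\lambda\mapsto f(\log\lambda)$ is
$1/\nu'$-Lipschitz and $s(y)\le y^2/2$, so \eqref{eq:embed} also gives
$|\tilde Q|_{\tilde\Sigma}\le\eta$. Applying \eqref{eq:embed} to $\dot\Sigma-Q$ and
to $\dot\Sigma$, we obtain
\[
|\dot{\tilde\Sigma}|_{\tilde\Sigma}\le|\dot\Sigma-Q|_\Sigma+\eta,\qquad
|\dot{\tilde\Sigma}-Q|_{\tilde\Sigma}\le|\dot\Sigma|_\Sigma+\eta .
\]
Take $L^2$ norms in time, then infima over paths and over $C$, and let
$\nu'\uparrow\nu$.
\end{proof}

\begin{remark}
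Let $n$ be fixed and let $T\|BB^\top\|_F/\nu$ stay bounded as $D\to\infty$. Then
$V_1^B(\infty)=\gamma D+O(\sqrt D)$, and Theorem~\ref{thm:main}(i) holds for
$\alpha=1$. By \eqref{eq:order}, the corresponding lower bounds hold for every
$\alpha$.
\end{remark}

\section{Numerical Example}\label{sec:example}
Let $n=1$, $B=0$ and $\alpha=1$. The table lists the cost \eqref{eq:ladder} with
$N=m+1$. The column $m=0$ is the exact minimum $D^2/4$ of the problem in
\cite{SEAG}. The last column is the bound $\gamma D-\pi^2/4$, which holds for any
number of idle states.
\begin{center}
\begin{tabular}{cccccc}
\toprule
$\Sigma_\fin/\Sigma_\init$ & $m=0$ & $m=1$ & $m=3$ & $m=7$ & lower bound\\
\midrule
$10^{6}$ & $47.7$ & $26.3$ & $17.9$ & $16.2$ & $13.6$\\
$10^{12}$ & $190.9$ & $97.9$ & $53.9$ & $36.3$ & $29.8$\\
\bottomrule
\end{tabular}
\end{center}
For a thousandfold change in standard deviation (first row), seven idle states
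remove about two thirds of the attention. No protocol can lower the remaining cost
by more than $17\%$.

\section{Concluding remarks}\label{sec:conclusions}
Minimum attention is not additive over independent subsystems. In the absence of
noise, coordinates with no steering task of their own reduce it from quadratic to
linear in $D$. The reduction stops there because returning these coordinates to
their initial covariance forces integer winding numbers. For a fixed plant
dimension, the resulting bound is attained to leading order with no temporal
attention at all.

Three matters are not settled here. With noise and $\alpha<1$ we have proved only
the lower bound. The constant $c_n$ in Theorem~\ref{thm:temporal} has not been
optimized, so the results for $\alpha<1$ are sharp only for fixed $n$. Finally, we
do not know whether the double logarithm in \eqref{eq:uniform} can be replaced by
a constant.

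\begin{thebibliography}{99}
\bibitem{Brockett} R.~W. Brockett, ``Minimum attention control,'' in \emph{Proc.
36th IEEE Conf. Decision and Control}, 1997, pp. 2628--2632.
\bibitem{SEAG} R.~Sabbagh, A.~Eldesoukey, M.~Abdelgalil, and T.~T. Georgiou,
``Minimizing control attention: The linear Gauss-Markov paradigm,''
arXiv:2512.07046, 2025.
\bibitem{Shear} R.~Sabbagh, A.~Eldesoukey, M.~Abdelgalil, and T.~T. Georgiou,
``On the isospectral nature of minimum-shear covariance control,''
arXiv:2604.07608, 2026.
\bibitem{Isospectral} R.~Sabbagh and T.~T. Georgiou, ``Isospectral steering,''
arXiv:2604.23895, 2026.
\bibitem{Ning} L.~Ning, ``Regularization of covariance matrices on Riemannian
manifolds using linear systems,'' arXiv:1805.11699, 2018.
\bibitem{JP} D.~Jonathan and M.~B. Plenio, ``Entanglement-assisted local
manipulation of pure quantum states,'' \emph{Phys. Rev. Lett.}, vol.~83,
pp. 3566--3569, 1999.
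\bibitem{Yadin} B.~Yadin, H.~H. Jee, C.~Sparaciari, G.~Adesso, and A.~Serafini,
``Catalytic Gaussian thermal operations,'' arXiv:2112.05540, 2021.
\bibitem{Kera} A.~Kera, L.~van Luijk, A.~Stottmeister, and H.~Wilming, ``Gaussian
fermionic embezzlement of entanglement,'' arXiv:2509.15749, 2025.
\bibitem{Duan} R.~Duan, Y.~Feng, X.~Li, and M.~Ying, ``Multiple-copy entanglement
transformation and entanglement catalysis,'' \emph{Phys. Rev. A}, vol.~71, 042319,
2005.
\bibitem{Nielsen} M.~A. Nielsen, ``A geometric approach to quantum circuit lower
bounds,'' arXiv:quant-ph/0502070, 2005.
\bibitem{HP} F.~Hiai and D.~Petz, ``Riemannian metrics on positive definite
matrices related to means,'' arXiv:0809.4974, 2008.
\bibitem{BP} R.~Bhatia and K.~R. Parthasarathy, ``Positive definite functions and
operator inequalities,'' \emph{Bull. London Math. Soc.}, vol.~32, pp. 214--228,
2000.
\bibitem{AEGS} J.~E. Avron, A.~Elgart, G.~M. Graf, and L.~Sadun, ``Optimal quantum
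pumps,'' \emph{Phys. Rev. Lett.}, vol.~87, 236601, 2001.
\bibitem{Akhiezer} N.~I. Akhiezer, \emph{Elements of the Theory of Elliptic
Functions}. American Mathematical Society, 1990.
\bibitem{Bhatia} R.~Bhatia, \emph{Matrix Analysis}. Springer, 1997.
\bibitem{GM} A.~H. Gray and J.~D. Markel, ``A normalized digital filter
structure,'' \emph{IEEE Trans. Acoust., Speech, Signal Process.}, vol.~23,
pp. 268--277, 1975.
\bibitem{DDH} J.~Demmel, I.~Dumitriu, and O.~Holtz, ``Fast linear algebra is
stable,'' \emph{Numer. Math.}, vol.~108, pp. 59--91, 2007.
\end{thebibliography}

\end{document}
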